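# A summability criterion for the rate of greedy expansions with shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider greedy expansions in a real Hilbert space whose $m$th coefficient is a fraction $b_m\in[0,1]$ of the pure greedy coefficient, and we study their worst-case error over all dictionaries $\mathcal D$ and all $f\in A_1(\mathcal D)$. Nelson and Temlyakov obtained the rate $m^{-2/7}$, and the exponent has since been raised to about $0.305$. We define a constant $\alpha\in(1/3,2/5]$ by an extremal problem and prove the following criterion in infinite dimension. For nondecreasing $\Phi\ge1$ with $\Phi(x^2)=O(\Phi(x))$, the rate $m^{-\alpha}\Phi(m)^{2\alpha}$ can be guaranteed if and only if $\sum 1/(m\Phi(m))<\infty$. A prescribed sequence $b_m$ gives sufficiency. Necessity holds for every rule that chooses $b_m\in[0,1]$ from $f$ and the elements selected so far, with ties in the greedy step broken arbitrarily.

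## 1. Introduction

Throughout, $H$ is a real Hilbert space and $\mathcal D$ is a dictionary, that is, a set of unit vectors with dense span. We write $\mathcal D^\pm=\mathcal D\cup(-\mathcal D)$, denote its closed convex hull by $A_1(\mathcal D)$, and put $d(y):=\sup_{g\in\mathcal D}|\langle y,g\rangle|$. The following algorithm produces a greedy expansion $f\sim\sum c_mg_m$. As usual, the maximizers are assumed to exist.

**Algorithm 1: Pure Greedy Algorithm with shrinkage $\{b_m\}$**

> Put $f_0:=f$. For $m\ge1$:
>
> *Greedy choice:* take any $g_m\in\mathcal D^\pm$ with $d_m:=\langle f_{m-1},g_m\rangle=d(f_{m-1})$.
>
> *Coefficient:* take $b_m\in[0,1]$ and put $c_m:=b_md_m$.
>
> *Residual:* $f_m:=f_{m-1}-c_mg_m$.

The choice $b_m=b$ gives PGA($b$), and $b=1$ gives the Pure Greedy Algorithm. For $b=1$ and $f\in A_1(\mathcal D)$, DeVore and Temlyakov (1996), Konyagin and Temlyakov (1999) and Sil'nichenko (2004) proved power decay with exponents $1/6$, $11/62$ and $0.182\ldots$, respectively. Building on Livshitz and Temlyakov (2003) and Livshitz (2009), Klusowski and Siegel (2025) showed that the last exponent is sharp.

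Small values of $b$ do better. Temlyakov (2007) obtained every exponent below $1/4$, and the main theorem of Nelson and Temlyakov (2012) gives $2/7$. Klusowski and Siegel (2025) observed that Sil'nichenko's method gives exponents tending to about $0.305$ as $b\to0$. This is the best published bound known to us, and they left the true behavior as $b\to0$ open.

Nelson and Temlyakov asked for the best possible rate of a greedy expansion. We study this question for Algorithm 1. A *rule* is a sequence of arbitrary functions $b_m=b_m(f,g_1,\dots,g_m)\in[0,1]$. It *guarantees the rate* $\varepsilon_m$ if there is a constant $C_0$ such that $\|f_m\|\le C_0\varepsilon_m$ for all $m\ge1$, all $\mathcal D$, all $f\in A_1(\mathcal D)$ and all choices of maximizers.

**Problem 1.1.** *Which rates can be guaranteed by a rule?*

The answer involves one constant. Let $\mathcal P$ be the cone of functions $k(v)=\int_{[0,\infty)}\cos(\omega v)\,d\mu(\omega)$, where $\mu\ge0$ is a finite measure with finite second moment. Put $M_i(k):=\int\omega^i\,d\mu$. Call $r\in(0,1)$ *admissible* if some $k\in\mathcal P$ satisfies

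$$k(0)=1,\quad M_2(k)\le r,\quad \lim_{v\to\infty}e^{rv}k(v)=0,\quad |rk(v)+k'(v)|\le re^{-v}\ \ (v\ge0).\tag{1}$$

**Lemma 1.2.** *There is a smallest admissible number $\rho$, and $2/3<\rho\le4/5$.*

We put

$$\alpha:=\frac\rho2\in\Big(\frac13,\frac25\Big],\qquad \theta:=\frac{\rho}{1-\rho}\in(2,4].$$

**Theorem 1.3.** *Let $1\ge b_1\ge b_2\ge\dots>0$ and $\sum b_j=\infty$. Then for every $\mathcal D$ and $f\in A_1(\mathcal D)$ we have, with an absolute constant $C$,*

$$\|f_m\|\le C\Big(1+\sum_{j=1}^mb_j\Big)^{-\alpha}\exp\Big(C\sum_{j=1}^m\frac{\sqrt{b_j}}{j}\Big).$$

For PGA($b$) this gives $\|f_m\|\le C(bm)^{-\alpha}m^{C\sqrt b}$, which is faster than $m^{-1/3}$ when $b$ is small. Letting $b_m$ tend to zero gives more, and the next theorem shows exactly how much.

**Theorem 1.4.** *Let $\dim H=\infty$. Let $\Phi:[1,\infty)\to[1,\infty)$ be nondecreasing with $\Phi(x^2)\le C_\Phi\Phi(x)$. The following are equivalent.*

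1. $\sum_m 1/(m\Phi(m))<\infty$.
2. *The rule $b_m=\Phi(m)^{-2}$ guarantees the rate $m^{-\alpha}\Phi(m)^{2\alpha}$.*
3. *Some rule guarantees this rate.*

Thus the order $m^{-\alpha}(\ln m)^a$ can be guaranteed if and only if $a>2\alpha$. The order $m^{-\alpha}(\ln m)^{2\alpha}(\ln\ln m)^a$ has the same threshold. It also follows that the worst-case exponent of PGA($b$) tends to $\alpha$ as $b\to0$.

We do not compute $\alpha$ beyond Lemma 1.2. The necessity statement does not cover $b_m\notin[0,1]$ or rules that inspect unselected dictionary elements.

Several ideas come from earlier work. Konyagin and Temlyakov (1999) estimated inner products of two residuals. We also use positivity of the whole Gram kernel, in the spirit of Drori and Teboulle (2014), after a logarithmic change of time as in Lamperti (1962). Our lower estimate adds a new orthogonal direction at each step, as do the constructions cited above. It answers the rule step by step, like the resisting oracles of Nemirovsky and Yudin (1983). A summability criterion of a similar form for stochastic gradient descent is due to Li, Chen and Wang (2026).

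Section 2 treats problem (1), Section 3 proves Theorem 1.3, and Section 4 proves Theorem 1.4. Auxiliary notation is local to each section, and $c,C$ denote positive constants that may change.

## 2. Stability of the extremal problem

Lemma 1.2 is proved independently in Section 2.1. Both theorems rest on the following property of $\rho$.

**Proposition 2.1.** *Let $V\ge1$, $\delta,s\ge0$, and let $k\in\mathcal P$ satisfy $e^{\rho v}k(v)\to0$ as $v\to\infty$. Put $\lambda:=\rho k(0)+\delta$ and suppose that*

$$M_2(k)\le\lambda,\qquad |\rho k+k'|\le\lambda e^{-v}\ \text{ on }\mathbb R,\qquad |\rho k+k'|\le(\lambda-s)e^{-v}\ \text{ on }[V,\infty).$$

*Then $s\le C(V)\delta$. If $\delta=0$, then $M_4(k)<\infty$.*

Define the linear operations

$$U_\pm k(v):=\rho k(0)\mp e^v(\rho k(v)+k'(v)),\qquad Qk:=M_2(k)-\rho k(0).$$

Then $U_+k(0)=0$ and $(U_+k)'(0)=Qk$. If $Qk=0$, the inequalities $k\le k(0)$ and $\sin x\ge x-x^3/6$ give

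$$e^{-v}U_+k(v)\ge\frac{v^2}6\big(\rho k(0)(3-v)-M_4(k)v\big),\qquad v\ge0.\tag{2}$$

We need three functions in $\mathcal P$. For each of them $U_\pm$ is bounded on $[0,\infty)$.

* $G_-:=e^{-v^2/4}/(\rho-\frac12)$ has $QG_-=-1$.
* $G_+:=e^{-av^2/2}/(a-\rho)$ has $QG_+=1$. We fix $a$ so large that $U_-G_+\ge c$ on $[\frac14,\infty)$. The function $U_+G_+$ is positive on $(0,\infty)$ and has a positive limit at infinity.
* $G_0$, which depends on $V$, has $QG_0=0$ and satisfies $U_+G_0\ge cv^2$ and $U_-G_0\ge c$ on $[0,V]$.

To construct $G_0$, start from $k_0:=(e^{-\rho|v|}-\rho e^{-|v|})/(1-\rho)$. Its Fourier transform is $2\rho(1+\rho)/((\rho^2+\omega^2)(1+\omega^2))$, and $U_+k_0=0$, $U_-k_0=2\rho$ for $v\ge0$. Let $\chi$ be a smooth even cutoff equal to $1$ on $[-R,R]$, with a fixed transition profile. The Fourier transform of $(1-\chi)k_0$ is $O(e^{-\rho R}(1+\omega^2)^{-2})$, so $\chi k_0\in\mathcal P$ for large $R>V$. Add to $\chi k_0$ a small positive multiple of $e^{-\rho v^2/2}$, for which $Q=0$ and $U_+=\rho(1-(1-v)e^{v-\rho v^2/2})$. The result is $G_0$.

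Call $k\in\mathcal P$ *strict* if $k(v)=O(e^{-v})$, $Qk=0$, and for some $c>0$

$$U_+k\ge c\min(v^2,1)\ \text{ on }[0,\infty),\qquad U_-k\ge c\ \text{ on }[\tfrac14,\infty).$$

**Lemma 2.2.** *There is no strict function.*

*Proof.* Let $k$ be strict. On $[0,\frac14]$ we have $k\ge0$ and $|k'|\le\rho k(0)v$, so $U_-k$ is bounded away from zero there too. For small $\epsilon>0$ put

$$\tilde k:=k+\epsilon G_-,\qquad r:=M_2(\tilde k)/\tilde k(0)=\rho-\epsilon/\tilde k(0).$$

Then

$$r\tilde k(0)\mp e^v(r\tilde k+\tilde k')=U_\pm k+\epsilon\big[U_\pm G_--1\pm e^v\tilde k/\tilde k(0)\big].$$

Both brackets are bounded on $[0,\infty)$, uniformly in $\epsilon$. The bracket with the upper sign vanishes at $0$ together with its derivative, and so is uniformly $O(v^2)$. Hence both expressions are nonnegative for small $\epsilon$. This makes $r<\rho$ admissible, a contradiction. $\square$

*Proof of Proposition 2.1.* Since $s\le\lambda$, we may assume that $k(0)=1$ and that $\delta$ is small. It suffices to prove estimates for all $\ell>0$ with $10\delta\le\ell^2\le\ell_0^2$, where $\ell_0$ is a small absolute constant.

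Integrating $(e^{\rho v}k)'$ from infinity gives $k=O(e^{-v})$. The same holds for $k_\ell:=k*\frac1{2\ell}e^{-|v|/\ell}$, whose measure is $d\mu/(1+\ell^2\omega^2)$. We have

$$k_\ell(0)=1-\ell^2M_2(k_\ell),\qquad M_2(k_\ell)=M_2(k)-\ell^2M_4(k_\ell).$$

Therefore

$$D:=-Qk_\ell\ge\ell^2(M_4(k_\ell)-1).\tag{3}$$

Convolving the hypothesis and using $\rho^2+0.1<\rho$, we obtain

$$U_\pm k_\ell\ge\rho(1-\lambda\ell^2)-\frac{\lambda}{1-\ell^2}\ge-2\rho\ell^2.\tag{4}$$

On $[V,\infty)$ we may add $s/(2+2\ell)\ge s/3$ to this lower bound.

We claim that $D\le K\ell^2$ for a large absolute constant $K$. Otherwise put

$$\tilde k:=k_\ell+DG_+,\qquad v_1:=2.5\rho\ell^2/D\le2/K.$$

Then $Q\tilde k=0$, and (3) gives

$$M_4(\tilde k)v_1\le2.5\rho\big(1+1/K+\ell^2M_4(G_+)\big)<2.6\rho.$$

By (2), $U_+\tilde k\ge cv^2$ on $[0,v_1]$. On $[v_1,\infty)$ we have $U_+G_+\ge0.9v_1$ because $v_1$ is small, so (4) gives $U_+\tilde k\ge\rho\ell^2/4$. Finally, $U_-\tilde k\ge(cK-2\rho)\ell^2>0$ on $[\frac14,\infty)$. Thus $\tilde k$ is strict, and the claim follows from Lemma 2.2.

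By (3), we now have $|D|\le K\ell^2$ and $M_4(k_\ell)\le K+1$. If $\delta=0$, letting $\ell\to0$ gives $M_4(k)<\infty$.

Next put $\tilde k:=k_\ell+|D|G_\pm$, with the sign chosen so that $Q\tilde k=0$. Its fourth moment is bounded, so (2) gives $U_+\tilde k\ge0$ on a fixed interval $[0,v_2]$. Also $U_\pm\tilde k\ge-C\ell^2$ on $[0,\infty)$, and $U_\pm\tilde k\ge s/3-C\ell^2$ on $[V,\infty)$.

For a large $C_1=C_1(V)$, the function $\tilde k+C_1\ell^2G_0$ satisfies the inequalities of strictness on $[0,V]$. It is therefore strict unless $s\le C(V)\ell^2$. Let $\ell^2$ decrease to $10\delta$. $\square$

### 2.1. Numerical calculations

Here we prove Lemma 1.2. The function $k=\frac15(16e^{-|v|}-(11+6|v|)e^{-2|v|})$ has Fourier transform $\frac{288}5(1+\omega^2)^{-1}(4+\omega^2)^{-2}$. It satisfies $k(0)=1$, $M_2(k)=\frac45$ and

$$e^v\big(\tfrac45k+k'\big)=1.44(1+v)e^{-v}-0.64\in[-0.8,0.8],\qquad v\ge0.$$

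So $4/5$ is admissible.

Now let $k$ satisfy (1). Integration shows that $|k(v)|\le\frac r{1-r}e^{-v}$, and that $e^{rv}(\frac r{1-r}e^{-v}-k(v))$ is nonnegative and nonincreasing for $v\ge0$. If $r\le2/3$, this gives

$$k(\tfrac54)-\tfrac1{10}k(\tfrac52)\le2\big(e^{-5/4}-\tfrac1{10}e^{-5/2}\big)<0.5566.\tag{5}$$

For real $x$ put $y:=1-\cos x\in[0,2]$. The power series of $\arccos^2(1-y)$ has positive coefficients. Using $y^2\ge2y-1$ and $y^3\ge3y-2$, we get

$$x^2\ge2y+\tfrac13y^2+\tfrac4{45}y^3+\tfrac1{35}y^4\ge y(1.853+0.596y).$$

Hence

$$\cos x-\tfrac1{10}\cos2x=0.9-y(0.6+0.2y)\ge0.9-0.329x^2.$$

Integrating with $x=5\omega/4$ shows that the left side of (5) is at least $0.9-0.329\cdot\frac{25}{16}\cdot\frac23>0.5572$. Thus no $r\le2/3$ is admissible.

Finally, let admissible numbers decrease to their infimum. The corresponding measures have bounded second moments, so a subsequence converges weakly, and the functions $k,k'$ converge pointwise. All conditions in (1) pass to the limit, the third because $|k|\le4e^{-v}$. $\square$

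## 3. Improved rate of convergence

We prove Theorem 1.3. Put $B_m:=1+c_1+\dots+c_m\le m+1$. We begin with an estimate of Temlyakov (2007). Since $\|f_{j-1}\|^2\le B_{j-1}d_j$ and $\|f_j\|^2\le\|f_{j-1}\|^2-b_jd_j^2$, the ratio $B_j^2/\|f_j\|^2$ increases by at least $b_j$ at step $j$. Hence

$$\|f_m\|^2\le B_m^2\Big(1+\sum_{j\le m}b_j\Big)^{-1}.\tag{6}$$

It remains to bound $B_m^\theta\|f_m\|$. We join the residuals by a path, smooth it, damp it, and apply Proposition 2.1 to its autocorrelation.

**The path.** Put $y(t):=tf$ on $[0,1]$ and $y(t):=f_{j-1}-(t-B_{j-1})g_j$ on $[B_{j-1},B_j]$. If $B_j$ has a finite limit, then $f_j\to0$ by (6), and we continue $y$ by zero. The norm $\|y\|$ is nonincreasing on $[1,\infty)$, and $|\langle y',x\rangle|\le d(x)$ for all $x\in H$. Define

$$n:=d(y),\qquad \Delta:=n+\langle y',y\rangle,\qquad Y(t):=t^{2\theta}\|y(t)\|^2.$$

Let $\eta=1$ on $[0,1]$ and $\eta=\sqrt{b_j}$ on $(j,j+1]$. Then

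$$0\le\Delta\le4\eta^2n,\qquad \int_t^\infty n\le3\|y(t)\|^2\quad(t\ge1).\tag{7}$$

The first estimate is clear on $[0,1]$. At $t=B_{j-1}+s$ in step $j$, we have $\langle y',y\rangle=s-d_j\le0$ and $|n-d_j|\le s$. So $\Delta\le\min(n,2b_jd_j)\le4b_jn$, while $\eta(t)^2\ge b_j$.

For the second estimate, a whole step contributes at most $2c_jd_j\le2(\|f_{j-1}\|^2-\|f_j\|^2)$. The rest of the current step has length at most $\|y(t)\|$, and on it $n\le\|y(t)\|$.

**Smoothing.** Put $h(t):=\frac1{20}\int_0^t\eta$ and $\beta:=h/t$. Then $\beta$ is nonincreasing and $\eta/20\le\beta\le1/20$. Let $Su(t)$ be the average of $u$ with respect to the probability measure on $(0,t)$ with distribution function

$$s\mapsto\exp\Big(-\int_s^t\frac1h\Big)\le(s/t)^{20}.$$

Then $h(Su)'=u-Su$ and $S(t^{-\theta})\le2t^{-\theta}$.

Put $F:=Sy$ and $\nu:=Sn$. Convexity gives $d(F)\le\nu$. Integration by parts gives $hF'=S(hy')$, so $|\langle F',x\rangle|\le d(x)$ for all $x$. Since $y-F=hF'$, it follows that

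$$\big|\|F\|^2-\|y\|^2\big|\le h(n+\nu),\qquad \|F-y\|^2=h^2\|F'\|^2\le h(n+\nu).\tag{8}$$

Differentiating, and using $n=\nu+h\nu'$ and $-\langle F,y'\rangle\le\nu$, we obtain

$$\nu+\langle F',F\rangle=\Delta-h\nu'+\tfrac12(\|F\|^2-\|y\|^2)',\tag{9}$$

$$h(\|F'\|^2+\nu')\le\Delta-\tfrac12(\|F-y\|^2)'.\tag{10}$$

**Damping.** Fix $T\ge2$ and put $p:=2\theta+2$. Introduce a new variable $\tau$ by

$$r(\tau):=e^{-(\tau/T)^p},\qquad \kappa(\tau):=p\tau^{p-1}/T^p,\qquad t=\int_0^\tau\frac1r.$$

Dots denote derivatives in $\tau$, so $\dot r=-\kappa r$. We have $tr\le\tau\le t$. We also have $tr\kappa\le p$, because $(\tau/T)^p-(s/T)^p\ge(\tau-s)\kappa/p$ for $s\le\tau$. Consequently, any fixed product $u$ of powers of $t,\tau,r,h$ satisfies $|tu'|\le Cu$. Put

$$w:=\tau^{2\theta+1}r,\qquad \Omega:=w\beta/t,\qquad E:=\int_0^\infty\Omega n\,dt.$$

**Lemma 3.1.** *We have*

$$\int_0^\infty\tau^{2\theta}r^2(\nu+\langle F',F\rangle)\,dt\le CE,\qquad \int_0^\infty w(\|F'\|^2+\nu')\,dt\le CE,\tag{11}$$

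$$E\le C+C\int_1^T\beta Y\,\frac{dt}t.\tag{12}$$

*Proof.* The weight $w$ vanishes at both ends, and $\int_0^\infty w\,dt/t=CT^{2\theta+1}$ by scaling. This justifies the integrations by parts below. Since $(\Omega h)'\le(2\theta+1)\beta\Omega\le\Omega/2$, the identity $\int\Omega\nu=E+\int(\Omega h)'\nu$ gives $\int\Omega\nu\le2E$.

Multiply (9) by $\tau^{2\theta}r^2\le w/t$ and integrate by parts. By (7) and (8), this proves the first estimate in (11). Multiplying (10) by $w/t$ gives in the same way $\int w\beta\|F'\|^2\le CE$. Multiplying (10) by $w/h$ then gives

$$\int w(\|F'\|^2+\nu')\le CE+C\int w\beta\|F'\|^2\le CE.$$

In particular, $\int w\|F'\|^2<\infty$.

By the second part of (7) and integration by parts, $E\le C+C\int_1^\infty\Omega\|y\|^2dt/t$. On $[1,T]$ we use $\Omega\le\beta t^{2\theta}$. By monotonicity of $\beta$ and $\|y\|$, the integral over $[T,\infty)$ is at most $C\beta(T)Y(T)\le C\int_{T/2}^T\beta Y\,dt/t$. $\square$

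**Lemma 3.2.** *If $Y(T)=\max_{t\le T}Y(t)$, then $Y(T)\le CE$.*

*Proof.* Put $z(\tau):=r(\tau)F(t)$, so that $\dot z=F'-\kappa z$. Put $a:=\|z\|^2$ and $q:=-\langle F',z\rangle\le r\nu$. Then $\dot a=-2q-2\kappa a$. Define

$$\psi(x):=\int_0^\infty\tau^{2\theta-1}\langle z(x\tau),z(\tau)\rangle\,d\tau,\qquad \Lambda:=\int_0^\infty\tau^{2\theta}(r\nu+\kappa a)\,d\tau.$$

By (11),

$$\Lambda-\theta\psi(1)=\int\tau^{2\theta}(r\nu-q)\,d\tau\le CE.\tag{13}$$

Next,

$$\|\dot z\|^2=\|F'\|^2+\kappa q-\tfrac12\kappa\dot a\le\|F'\|^2+\nu'-\tfrac d{d\tau}(r\nu)-\tfrac12\kappa\dot a.$$

Multiply by $\tau^{2\theta+1}$, which is proportional to $\kappa$, and integrate by parts. By (11),

$$\int\tau^{2\theta+1}\|\dot z\|^2d\tau\le(2\theta+1)\Lambda+CE.\tag{14}$$

Let $k(v):=e^{-\rho v}\psi(x)$, where $x=e^{-(1-\rho)v}$. This is the autocorrelation of $u\mapsto e^{\theta u}z(e^u)$ at lag $(1-\rho)v$. By Plancherel's theorem $k\in\mathcal P$, and (13), (14) give

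$$M_2(k)=(1-\rho)^2\Big(\int\tau^{2\theta+1}\|\dot z\|^2d\tau-\theta^2\psi(1)\Big)\le\rho k(0)+CE.$$

Moreover, $e^{\rho v}k(v)\to\psi(0)=0$ and $\rho k+k'=-(1-\rho)e^{-v}\psi'(x)$.

To estimate $\psi'$, put $Z(\tau):=\tau^{2\theta+1}z(\tau)$ and

$$J(x):=pT^{-p}\int_0^\infty\langle Z(x\tau),Z(\tau)\rangle\frac{d\tau}\tau.$$

In $\psi'(x)$, the term $-\kappa z$ of $\dot z$ contributes $-J(x)$. The term $F'$ contributes at most $\int\tau^{2\theta}r\nu\,d\tau=\Lambda-J(1)$ in absolute value. Hence, by the Cauchy–Schwarz inequality,

$$|\psi'(x)|\le\Lambda-J(1)+|J(x)|\le\Lambda,\qquad x>0.\tag{15}$$

The assumption on $T$ gives $\|y(t)\|\le Y(T)^{1/2}(t^{-\theta}+T^{-\theta})$. Thus

$$\|z(\tau)\|\le2Y(T)^{1/2}r(\tau)(\tau^{-\theta}+T^{-\theta}),$$

and so $|J(x)|\le CxY(T)$. On the other hand, for $t\in[T/2,T]$ we have $r\asymp1$ and $\tau\asymp T$. There (8) gives

$$J(1)\ge cT^{2\theta-1}\int_{T/2}^T\big(\|y\|^2-h(n+\nu)\big)dt\ge cY(T)-CE.$$

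Either $Y(T)\le CE$ already, or $J(1)\ge cY(T)/2$. In the second case $|J(x)|\le J(1)/2$ for $x\le x_0$, where $x_0$ is absolute. By (13) and (15), Proposition 2.1 applies with $\delta=CE$, $s=(1-\rho)J(1)/2$ and an absolute $V$. It gives $J(1)\le CE$, and the lemma follows. $\square$

By (12) and Lemma 3.2, the function $Y^*(T):=\max_{t\le T}Y(t)$ satisfies $Y^*(T)\le C+C\int_1^T\beta Y^*dt/t$. Also

$$\int_1^{m+1}\beta\,\frac{dt}t\le1+\sum_{j\le m}\frac{\sqrt{b_j}}j.$$

Gronwall's inequality and (6) now give

$$\|f_m\|^{2+2\theta}\le Y(B_m)\Big(1+\sum_{j\le m}b_j\Big)^{-\theta}\le C\Big(1+\sum_{j\le m}b_j\Big)^{-\theta}\exp\Big(C\sum_{j\le m}\frac{\sqrt{b_j}}j\Big).$$

Since $\theta/(2+2\theta)=\alpha$, Theorem 1.3 is proved. $\square$

## 4. Lower estimate for arbitrary rules

The assumptions of Theorem 1.4 imply $\Phi(x)\le C(\ln ex)^C$. Hence 1 implies 2 by Theorem 1.3, and clearly 2 implies 3.

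For the remaining implication, fix a rule that guarantees

$$\|f_m\|\le C_0(\Phi(m)^2/m)^\alpha.\tag{16}$$

We lead the residual along a curve that decays slightly more slowly than the extremal one. Such a curve requires slightly nongreedy steps. However, (16) limits the number of steps, so the coefficients must often be fairly large. They then leave components in new orthogonal directions, and we use these components to make every step exactly greedy.

Below, $\epsilon>0$ is a small parameter. The symbol $o(\cdot)$ refers to $\epsilon\to0$ and is uniform in all variables and indices. Constants may depend on $\Phi$ and $C_0$.

### 4.1. The curve

Let $k$ satisfy (1) with $r=\rho$, and put $\sigma(v):=e^v(\rho k+k')/\rho$. Since $\sigma(0)=1$ and $\sigma\le1$ on $[0,\infty)$, we have $M_2(k)=\rho$. For $v<0$ we have $|\rho k+k'|\le\rho(1+|v|)$. Thus $|\sigma|\le1$ and $|e^vk|\le\theta$ on all of $\mathbb R$.

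Proposition 2.1 gives $k\in C^4$. Therefore $\sigma\in C^3$, $\sigma'(0)=0$ and $\sigma''(0)=-1-\rho$. Fix $v_0\in(0,\frac14]$ such that $\sigma\ge0.95$ and $(\ln\sigma)''\le-1.5$ on $[-2v_0,2v_0]$.

Fix a smooth $k_1\in\mathcal P$ supported in $[-v_0/2,v_0/2]$ with $k_1(0)=1$. Necessarily $M_2(k_1)\ge8/v_0^2$. In three mutually orthogonal subspaces of $H$, choose curves $X$, $X_1$ and orthonormal vectors $e_0,e_1,\dots$ such that

$$\langle X(u),X(s)\rangle=k(u-s),\qquad \langle X_1(u),X_1(s)\rangle=k_1(u-s).$$

A model for such a curve is $(\cos\omega u,\sin\omega u)\in L_2(\mu;\mathbb R^2)$.

Let $\phi(u)$ be the average of $\Phi((e^u/\epsilon)^y)$ against a fixed smooth probability density supported in $1\le y\le2$. Then $\phi(u)\asymp\Phi(e^u/\epsilon)$ and $\phi^{(i)}=o(\phi)$ for $1\le i\le4$. For $u\ge0$ define

$$\Gamma(0)=1,\qquad \Gamma'=\frac{\gamma\Gamma}{50},\qquad \gamma:=\epsilon^{3/5}\frac{\Gamma}{\Gamma+\phi}.\tag{17}$$

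Then $\gamma$ and the first four derivatives of $\ln\gamma$ are $o(1)$, and $\epsilon^2e^{-2u}=o(\gamma^3)$. Put

$$A:=\epsilon\Gamma e^{-\rho u},\qquad F:=A(X+\sqrt\gamma X_1),\qquad N:=6\epsilon e^{-u}A,$$

$$\tau:=\frac{\rho Ae^u}{6\epsilon(1-\gamma/2)},\qquad P:=-\frac{F'}\tau,\qquad \Sigma(u,s):=\frac{\langle F(u),P(s)\rangle}{N(u)}.$$

With $v=u-s$ and $\tilde\rho=\rho-\gamma/50-\gamma'/(2\gamma)$, direct calculation gives

$$\frac{\Sigma(u,s)}{1-\gamma(s)/2}=\sigma(v)-\frac{\gamma(s)}{50\rho}e^vk(v)+\frac{\sqrt{\gamma(u)\gamma(s)}}\rho e^v\big(\tilde\rho(s)k_1(v)+k_1'(v)\big).$$

In particular, $|\Sigma|\le2$. The formula also gives

$$\Sigma\ge1+0.4\gamma,\qquad 2\gamma\le\partial_s\ln\Sigma\le C_1\gamma\qquad(v=0),\tag{18}$$

$$\Sigma\ge0.9,\qquad \partial_u\partial_s\ln\Sigma\ge1.4\qquad(|v|\le2v_0),\tag{19}$$

$$|\Sigma|\le1-0.4\gamma(s)\qquad(|v|\ge v_0/2).\tag{20}$$

For $|v|\le2v_0$, the derivatives of $\Sigma$ up to order three are bounded.

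Define a grid by $u_0=0$, $h_n:=21C_1\gamma(u_{n-1})$ and $u_n:=u_{n-1}+h_n$. Write

$$\gamma_n:=\gamma(u_n),\qquad N_n:=N(u_n),\qquad T_n:=\int_{u_{n-1}}^{u_n}\tau.$$

Then

$$\lambda_n:=\frac{N_n}{T_n}\asymp\frac{\epsilon^2e^{-2u_n}}{h_n}=o(h_n^2),\qquad \sum_{r\ge n}\lambda_r=O(\lambda_n/h_n)=o(\gamma_n).\tag{21}$$

### 4.2. The construction

Put $f=F_0:=F(0)$ and $S_1:=0$. The steps are grouped into stages. Each residual has the form $x-\sum_qZ_qe_q$, with $x$ in the span of the curves.

Stage $n$ starts with $x=F_{n-1}$. Put

$$P_n:=\frac{F_{n-1}-F(u_n)}{T_n},\qquad \ell_n(x):=e^{-S_n}\langle x,P_n\rangle.$$

At a step $i$ of this stage we present to the rule the vector

$$g_i:=e^{-S_n}P_n-\sum_{q<i}\zeta_q^{(n)}\operatorname{sgn}(Z_q)e_q+\xi_ie_i.\tag{22}$$

Here the $Z_q$ belong to $f_{i-1}$, and $\xi_i>0$ makes $\|g_i\|=1$. For a step $q$ of stage $r$, the weights are

$$\zeta_q:=\frac{c_q\xi_q}{4T_r},\qquad \zeta_q^{(n)}:=\begin{cases}\zeta_q,&n\le r+1,\\(1-\vartheta_r)\zeta_q,&n\ge r+2,\end{cases}$$

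with $\vartheta_r$ defined below.

The rule returns $b_i$. We put $d_i:=\langle f_{i-1},g_i\rangle$, $c_i:=b_id_i$ and $f_i:=f_{i-1}-c_ig_i$. We say that the step takes *time* $c_i$. The stage ends as soon as its total time is at least $e^{S_n}T_n$, and $F_n$ is the value of $x$ at that moment.

Call stage $n$ *short* if it has at most $\epsilon^{1/10}/(\lambda_nh_n^2)$ steps, and *long* otherwise. Let $W_r$ be the current value of $\sum\zeta_q|Z_q|$ over the steps $q$ of stage $r$, with $W_0=0$. At the end of stage $n$ put

$$a_n:=\ln\frac{\langle F_n,P_{n+1}\rangle}{\langle F_n,P_n\rangle},\qquad S_{n+1}:=S_n+a_n-J_n.$$

If $n\ge2$ and stage $n-1$ is short, we define $J_n$ and $\vartheta_{n-1}$ by

$$J_n:=\min(h_n^2/10,\ S_n+a_n),\qquad \vartheta_{n-1}W_{n-1}=(e^{J_n}-1)\ell_n(F_n).\tag{23}$$

Otherwise $J_n=\vartheta_{n-1}=0$.

We shall prove by induction that the construction is well defined and that

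$$0\le S_n\le\gamma_n/10,\qquad 0\le\vartheta_r\le\epsilon^{1/20},\qquad 0\le c_i\le\tfrac52N_n\ \text{ in stage }n.\tag{24}$$

The next three lemmas concern any initial part of the construction in which (24) holds. We call stages $l$ and $n$ *near* if $|u_l-u_n|\le v_0$, and *far* otherwise.

**Lemma 4.1.** *Let $x$ occur in stage $n$, endpoints included, and write $\ell_l=\ell_l(x)$.*

(a) *We have $\|x\|\ge A(u_n)/2$, $\|P_n\|\le C\epsilon$ and $|\langle x,f\rangle|\le N_n\le\ell_n$. If $|l-n|\le6$, then $\ell_l=(1+o(1))N_n$. At the end of the stage, $0\le a_n\le h_n^2/20$.*

(b) *If $l$ is far from $n$, then $\ell_n-|\ell_l|\ge(\gamma_n+\gamma_l)N_n/5$.*

(c) *If $l$ is near $n$, then $\ell_l\ge0.8N_n$ and*

$$\ln\frac{\ell_{l+1}}{\ell_l}\ \begin{cases}\ge h_l^2,&l\le n-2,\\ \ge J_l,&l=n-1,\\ \le J_l,&l=n,\\ \le0,&l\ge n+1.\end{cases}$$

*Proof.* If stage $n$ is unfinished, put $F_n=F(u_n)$ for this proof. Then $x\in[F_{n-1},F_n]$ in all cases, and

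$$F_n-F(u_n)=-\delta_n(F_{n-1}-F(u_n))=-\delta_nT_nP_n,\qquad 0\le\delta_n\le\tfrac52\lambda_n.$$

By induction, this vector has norm at most $3\delta_nA(u_n)$. Also by induction, it is a combination of the vectors $F(u_r)/N_r$ whose coefficients have absolute sum at most $3\delta_nN_n$.

Let $\bar P_l$ be the $\tau$-weighted average of $P$ on $[u_{l-1},u_l]$. Then $P_1=\bar P_1$ and

$$P_l-\bar P_l=-\delta_{l-1}(T_{l-1}/T_l)P_{l-1}.$$

This is a combination of the $\bar P_r$ with absolute coefficient sum at most $2\delta_{l-1}$. Since $|\Sigma|\le2$, we conclude that

$$\langle F_n,P_l\rangle=N_n\big(\bar\Sigma_{n,l}+o(\gamma_n^2+\gamma_l^2)\big),\tag{25}$$

where $\bar\Sigma_{n,l}$ is the corresponding average of $\Sigma(u_n,\cdot)$.

Interpolate $N_{n-1}$ and $N_n$ affinely along $[F_{n-1},F_n]$, obtaining $N_x\ge N_n$. By (18), (20), (24) and (25),

$$\ell_n\ge N_x(1+\gamma_n/4),\qquad |\ell_l|\le N_x(1-\gamma_l/3+o(\gamma_n))\quad\text{for far }l.$$

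We also have $\|P\|\le C\epsilon$ and $|\langle F(u),f\rangle|\le\frac56N(u)$. These facts give (b) and all of (a) except the bound on $a_n$.

Note that $h_{l+1}=h_l+o(h_l^2)$. On the two intervals adjacent to $u_l$, the averages of $s-u_l$ are

$$\pm\frac{h_l}2+\frac{h_l^2}{12}\frac{\tau'}{\tau}(u_l)+o(h_l^2),$$

and the averages of $(s-u_l)^2$ are $h_l^2/3+o(h_l^2)$. Taylor's formula and (25) therefore give, for $|u_n-u_l|\le\frac32v_0$,

$$D_{n,l}:=\ln\frac{\langle F_n,P_{l+1}\rangle}{\langle F_n,P_l\rangle}=h_l\,\partial_s\ln\Sigma(u_n,u_l)+o(h_l^2).$$

By (18), $a_l=D_{l,l}\in[0,h_l^2/20]$. By (19), $D_{n,l}-a_l$ is at least $h_l^2$ for $n>l$ and at most $-h_l^2$ for $n<l$. Finally,

$$\ln\frac{\ell_{l+1}(F_n)}{\ell_l(F_n)}=J_l+D_{n,l}-a_l.$$

Together with $\Sigma\ge0.9$, this proves (c) at $F_{n-1}$ and $F_n$. Linearity extends it to $x$. $\square$

Call $Z_q$ *live* until it first becomes nonpositive, and *dead* afterwards.

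**Lemma 4.2.** *We have $\xi_i=1-o(1)$. If $q$ is a step of stage $r$ and $c_q>0$, then $Z_q$ is live through stage $r+2$ and dead from stage $r+6$ on. In stage $n$:*

(a) *A dead coordinate satisfies $|Z_q|\le3\zeta_qN_n$. The dead coordinates from stages $r,r+1,\dots$ contribute $o(\gamma_r)N_n$ to $\sum\zeta_q|Z_q|$.*

(b) *We have $\sum_{\rm live}\zeta_q^2\le(\frac52+o(1))N_n/(4T_n)$ and $0<d_i\le(\frac94+o(1))N_n$.*

(c) *We have $\vartheta_{r-1}W_{r-1}\ge(e^{J_r}-1)\ell_r$ for $r=n$, and the reverse inequality for $r=n-1$. For all $r<n$ we have $\vartheta_{r-1}W_{r-1}\le h_r^2N_r/9$.*

*Proof.* A completed stage $r$ takes time $(1+o(1))T_r$. So the sum of $\zeta_q^2$ over stage $r$ is at most $\lambda_r$, and (21) gives $\xi_i=1-o(1)$.

The coordinate $Z_q$ starts at $4T_r\zeta_q$ and, while live, decreases at speed $(1+o(1))\zeta_q$. Its lifetime is therefore $(4+o(1))T_r$.

A step $i$ either lowers $|Z_q|$ by $c_i\zeta_q^{(n)}$ or leaves it at most $c_i\zeta_q$. The second alternative occurs when the coordinate dies. It occurs again in every later completed stage, since $N_n=o(T_n)$. With (21), this proves (a).

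Let $4T_ny_q$ be the time elapsed since step $q$. Live coordinates have $y_q\le1+o(1)$, which gives the first bound in (b). A Riemann sum gives

$$\sum_{\rm live}\zeta_qZ_q\le(\tfrac52+o(1))N_n\sum_{\rm live}\frac{c_q}{4T_n}(1-y_q+o(1))\le(\tfrac54+o(1))N_n.$$

Since $d_i=\ell_n+\sum\zeta_q^{(n)}|Z_q|$, the second bound follows.

During stages $r$ and $r+1$, the quantity $W_{r-1}$ decreases at relative speed at least $1/(5T_r)$. By Lemma 4.1(a), $\ell_r$ changes at relative speed $o(1/T_r)$, since it is affine in time within each stage. Thus $W_{r-1}/\ell_r$ decreases, and (23) gives the first two assertions of (c). By (a), $W_{r-1}$ never again exceeds its value at the end of stage $r$. This gives the last assertion. $\square$

**Lemma 4.3.** *For all steps $i,j$ constructed so far, $|\langle f_{i-1},g_j\rangle|\le d_i$.*

*Proof.* Let $i\ne j$ belong to stages $n$ and $l$. Evaluate all quantities at $f_{i-1}$, with $Z_q=0$ for $q\ge i$, and put $V_r:=\sum_q\zeta_q^{(r)}|Z_q|$. Then

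$$d_i=\ell_n+V_n,\qquad V_r-V_{r+1}=\vartheta_{r-1}W_{r-1},\qquad |\langle f_{i-1},g_j\rangle-\ell_l+\xi_jZ_j|\le V_l.$$

*Case (A): $j>i$.* Here $Z_j=0$ and $V_l\le V_n$. If $l=n$ or $l$ is far from $n$, then $|\ell_l|\le\ell_n$, which suffices. Otherwise Lemmas 4.1(c) and 4.2(c) give

$$0<\ell_l\le e^{J_n}\ell_n\le\ell_n+V_n-V_l.$$

*Case (B): $j<i$ and $l$ is far from $n$.* The coordinate $Z_j$ is dead, so $|Z_j|=o(\gamma_l)N_n$. To bound $V_l-V_n$, use Lemma 4.2(c) for the last six stages and Lemma 4.2(a) for the others. This gives

$$V_l-V_n\le\big(O(h_n^2)+o(\gamma_l)\big)N_n.$$

Lemma 4.1(b) absorbs both errors.

*Case (C): $j<i$ and $l$ is near $n$.* By Lemmas 4.1(c) and 4.2(c), $\ell_r+V_r$ is nondecreasing for $l\le r\le n$. Since $N_r\le2N_n$, its increment from $r$ to $r+1$ is at least $h_r^2N_n/2$ when $r\le n-2$.

If $Z_j$ is dead and nonzero, then $l\le n-3$ and $|Z_j|\le2\lambda_lN_n=o(h_l^2)N_n$. The claim follows in this case, and also if $Z_j=0$.

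If $Z_j$ is live, then $Z_j>0$, so $\langle f_{i-1},g_j\rangle\le d_i$. For the lower bound we use

$$\langle f_{i-1},g_j\rangle=N_n+\sum_{q<j,\ \rm live}\zeta_q^{(l)}Z_q-\xi_jZ_j+o(N_n).\tag{26}$$

Let $4T_ny$ be the time elapsed since step $j$. Formula (26) also holds at $f_j$, where its left side is $d_j-c_j\ge0$. Since then $Z_j$ has decreased, and by Lemma 4.2(b) the sum has decreased by at most $(\frac52y+o(1))N_n$. So (26) is at least $-(\frac52y+o(1))N_n$.

On the other hand, $Z_j\le(\frac52(1-y)+o(1))N_n$, so (26) is also at least $(\frac52y-\frac32-o(1))N_n$. Averaging the two bounds gives $\langle f_{i-1},g_j\rangle\ge-(\frac34+o(1))N_n>-d_i$. $\square$

### 4.3. Completion of the proof

Suppose that $m$ steps have been made, the last of them in stage $n$. Form a dictionary from $g_1,\dots,g_m$, the two vectors $f\pm\sqrt{1-\|f\|^2}\,e_0$, and an orthonormal basis of the orthogonal complement of all these vectors. Then $f\in A_1(\mathcal D)$. By Lemmas 4.1(a) and 4.3, our steps are a realization of Algorithm 1 with the given rule.

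Therefore (16) applies. Since $\|f_m\|\ge A(u_n)/2$ and $2\le1/\alpha\le3$, it gives

$$m\le C\Phi(m)^2\epsilon^{-3}e^{2u_n}\Gamma(u_n)^{-2}.$$

This implies first that $m\le(e^{u_n}/\epsilon)^4$, and then that $\Phi(m)\le C\phi(u_n)$. By (17),

$$m\le C\epsilon^{-3}e^{2u_n}\frac{\phi(u_n)^2}{\Gamma(u_n)^2}\le C\epsilon^{1/5}\frac{e^{2u_n}}{\epsilon^2\gamma_n^2}.\tag{27}$$

In particular, every stage ends.

We now close the induction for (24). The bound on the next $c_i$ follows from Lemma 4.2(b) and $b_i\in[0,1]$.

If stage $n-1$ is short, the Cauchy–Schwarz inequality shows that its coefficients satisfy $\sum c_q^2\ge c\epsilon^{-1/10}h_n^2N_nT_n$. At the end of stage $n$, its coordinates retain at least a third of their initial values. Hence $W_{n-1}\ge c\epsilon^{-1/10}h_n^2N_n$, and (23) gives $0\le\vartheta_{n-1}\le C\epsilon^{1/10}\le\epsilon^{1/20}$.

It remains to bound $S_{n+1}$, which is nonnegative by construction. By (21), a long stage $r$ has at least $c\epsilon^{1/10}h_re^{2u_r}/(\epsilon^2\gamma_r^2)$ steps. By (27), the sum of $h_r$ over long stages with $u_r$ in any interval of length two is therefore $O(\epsilon^{1/10})$.

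Let $r\le n+1$ be the last index with $S_r=0$. We may assume $r\le n$. For $r\le q\le n$, we have $S_{q+1}-S_q\le-h_q^2/20$ if $q\ge2$ and stage $q-1$ is short. Otherwise $S_{q+1}-S_q\le h_q^2/20$.

If $u_n\ge u_r+1$, summing these increments up to the first $q$ with $u_q\ge u_r+1$ would give $S_{q+1}<0$. Thus $u_n<u_r+1$, and summing only the positive increments gives $S_{n+1}=o(\gamma_n)$. This proves (24).

Now fix a sufficiently small $\epsilon$. The construction continues indefinitely, and $u_n\to\infty$ because $\gamma$ is positive and continuous. By (24), stage $r$ has at least $2/(5\lambda_r)$ steps. Hence the first $n$ stages have at least $c\epsilon^{-2}e^{2u_n}$ steps once $u_n\ge1$.

Comparison with (27) shows that $\Gamma/\phi$ is bounded on the grid, and hence on $[0,\infty)$. By (17),

$$\Big(-\frac1\Gamma\Big)'=\frac{\epsilon^{3/5}}{50(\Gamma+\phi)}\ge\frac{c(\epsilon)}{\phi}.$$

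The integral of the left side is at most $1$. Therefore $\int_0^\infty du/\Phi(e^u/\epsilon)<\infty$, which is equivalent to $\sum1/(m\Phi(m))<\infty$. Theorem 1.4 is proved. $\square$
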